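# Joint Position-Clock Rigidity of Directed Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensors that range by time of arrival (TOA) must be localized and synchronized together. We study a static, anchor-free network in $\mathbb R^d$, $d\ge2$, in which every node has an unknown clock offset and skew, broadcasts once, and is heard by an arbitrary set of other nodes. For generic positions and broadcast times, we prove that the timestamp constraints are independent if and only if every nonempty set $F$ of arcs satisfies $|F|\le r_d(F)+|V(F)|+h(F)-2$. Here $r_d(F)$ is the distance rigidity rank of $F$, $V(F)$ is its vertex set and $h(F)$ is its number of receivers. This identifies the directed graphs on which exact timestamps generically determine positions and clocks locally, up to trivial variations, without assuming bidirectional communication. It gives a deterministic polynomial-time test in the plane and, through a recent algorithm for distance rigidity, in three dimensions. We also characterize the simple graphs that have a generically joint rigid orientation.

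## I. Introduction

Robot teams and sensor networks that operate without satellite positioning have to locate themselves from signals exchanged between neighbors. When the distances between neighbors are known, graph rigidity decides whether this is possible [1], [2]. Generic rigidity in the plane is described by the count of Pollaczek-Geiringer and Laman [3]. In three dimensions, a combinatorial characterization [4] and a deterministic polynomial-time algorithm [5] have recently been obtained.

An ultra-wideband radio, however, only records timestamps on its own clock. The offset and skew of this clock must be estimated along with the position. Limits on synchronization under unknown delays are given in [6], and joint estimators of ranges and clocks are developed in [7].

Wen, Schoof and Chapman [8] asked which graphs allow positions and clocks to be recovered from one round of timestamps, and introduced joint rigidity for this purpose. When every link is bidirectional, they separated the clocks from the positions and obtained a characterization in the plane and a sufficient condition in space. For directed graphs they gave a necessary bound on the number of arcs. They also exhibited two directed graphs with the same underlying graph and the same number of arcs, only one of which is joint rigid. The directed problem was left open.

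The closest later result is due to Cros, Prieur, Amblard and Da Rocha [9], who treated one-way measurements with unknown offsets and no skews. In their model, a network is generically rigid exactly when its arcs contain a distance rigid spanning graph and a disjoint spanning tree, regardless of orientation. They also raise the extension to position-clock frameworks. Skews are different because they multiply the measurements. Unknown additive terms lead to matroid unions [9], [10], whereas multiplicative structure suggests a Dilworth truncation. The known results of that kind concern products of two linear spaces [11], [12], and the natural extension to three factors is false [13]. A related count for planar angle constraints was conjectured in [14].

In this paper we solve the directed problem for one broadcast round and generic data, in every dimension $d\ge2$. The rows of the joint rigidity matrix are independent if and only if

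$$|F|\le r_d(F)+|V(F)|+h(F)-2\quad\text{for every nonempty arc set }F. \tag{1}$$

One-way and two-way links may be mixed freely. Thus the dimension enters only through distance rigidity, and the orientation only through the number of receivers.

The proof first flattens the metric onto one coordinate while keeping the full $d$-dimensional distance rigidity matrix. The position equations then involve only the first two derivatives of a function of the same type as the one governing the clocks. This allows a deformation of the broadcast times to be transferred to the positions, where it would break a minimal dependency into a smaller one.

Several ingredients come from earlier work. The use of independent square roots is taken from [9]. Differentiating a generic stress is in the spirit of [15]. The degenerations of linear spaces are those of tropical geometry [16], and the role of rational subspaces was suggested by [17].

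Section II sets up the model. Section III reduces it to flattened frameworks, whose circuits are analyzed in Section IV. Section V proves the characterization, and Section VI gives its consequences for estimation.

*Notation*: A directed graph $\mathcal D=(V,\mathcal E)$ has $n$ vertices and no loops or repeated arcs. Opposite arcs are allowed. The *head* of $e=(i,j)$ is $j$, and we write $u_e=u_i-u_j$ for any quantity $u$ indexed by vertices. For an arc set $F$, $V(F)$ is the set of incident vertices and $h(F)$ is the number of distinct heads. We write $r_d(F)$ for the rank of the forms $p_e^T\dot p_e$, $e\in F$, in the variable $\dot p$, at a generic $p\in(\mathbb R^d)^V$. This rank ignores orientations and repetitions, and $r_1(F)$ is the size of a spanning forest of $F$.

Products and quotients of edge-indexed vectors are entrywise. We write $u\perp v$ for $\sum_eu_ev_e=0$, $u(S)=\sum_{e\in S}u_e$, $y^q=\prod_ey_e^{q_e}$, and $\mathbf 1_S$ for the indicator vector of $S$. A subspace is *rational* if it is spanned by rational vectors. A point of such a subspace is *generic* if its coordinates in a rational basis are algebraically independent over $\mathbb Q$. An algebraic identity over $\mathbb Q$ that holds at one generic point holds identically.

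## II. Joint rigidity in directed graphs

Node $i$ has position $p_i\in\mathbb R^d$. Its clock reading $t_i$ corresponds to the reference time $\alpha_it_i+\beta_i$, where $\alpha_i>0$. Units are chosen so that signals travel at speed one.

**Assumption 1 (One broadcast round).** Each node $i$ transmits once, at a known local time $T_i$. For each arc $(i,j)\in\mathcal E$, node $j$ records the exact local time $T_{ij}$ at which this signal arrives.

This is the broadcast scheme of [8]. Let $\tau_i=\alpha_iT_i+\beta_i$ be the reference time of the $i$th broadcast. We use $\sigma=(p,\tau,\alpha)$ as the position-clock configuration. With $d_e=\|p_e\|$, the arc $e=(i,j)$ provides the measurement

$$m_e(\sigma)=T_{ij}-T_j=\frac{d_e+\tau_e}{\alpha_j}. \tag{2}$$

Put $\omega_j=\dot\alpha_j/\alpha_j$. Differentiating (2) and multiplying by $\alpha_jd_e$ gives the following linear form in $(\dot p,\dot\tau,\omega)$:

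$$R_e=\big(p_e^T\dot p_e-d_e^2\omega_j\big)+d_e\big(\dot\tau_e-\tau_e\omega_j\big). \tag{3}$$

The matrix $R(\sigma)$ with rows $R_e$ is the joint rigidity matrix of [8], after an invertible change of variables. Its null space contains the *trivial variations*. These are generated by translations and rotations of $p$, a common shift of $\tau$, and the scaling $(\dot p,\dot\tau,\omega)=(p,\tau,\mathbf 1)$.

**Definition 1.** A configuration $\sigma$ is **generic** if $(p,\tau)$ is generic; the skews are unrestricted. The framework $(\mathcal D,\sigma)$ is **infinitesimally joint rigid** if the null space of $R(\sigma)$ consists of trivial variations.

Almost all configurations are generic. For generic $\sigma$ and $n\ge d+1$, infinitesimal joint rigidity means that $R(\sigma)$ has rank

$$N=(d+2)n-\binom{d+1}{2}-2 .$$

Define

$$f(F)=r_d(F)+r_1(F)+h(F)-1 .$$

Condition (1) is equivalent to requiring $|F|\le f(F)$ for all nonempty $F$. Indeed, $r_1(F)\le|V(F)|-1$, with equality for connected $F$, and $r_d$, $r_1$ and $h$ are additive over connected components.

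**Lemma 2.** *For generic $\sigma$ and nonempty $F\subseteq\mathcal E$, the rows $R_e$, $e\in F$, have rank at most $f(F)$.*

*Proof.* These rows are linear functions of the quantities $p_e^T\dot p_e$, $\dot\tau_e$ and $\omega_j$, for $e=(i,j)\in F$. These quantities range over a space of dimension $r_d(F)+r_1(F)+h(F)$. All the rows vanish at the nonzero point of this space given by the scaling. ∎

The converse needs an argument specific to the clocks, since the analogous count fails in a very similar model.

**Example 3.** Let $d=3$ and suppose that all broadcasts are known to be simultaneous, so that $m_{ij}=d_{ij}/\alpha_j$. The proof of Lemma 2 now gives the necessary count $|F|\le r_3(F)+h(F)-1$.

Let six transmitters be heard by each of five receivers. Since $K_{6,4}$ is minimally rigid in $\mathbb R^3$ [18], we have $|F|=r_3(F)$ when $h(F)\le4$, and $|F|\le r_3(F)+3$ in general. So the count holds. However, the five vectors $(m_{ij}^2)_i$ and the vector $\mathbf 1$ all lie in the five-dimensional span of $\mathbf 1$, the coordinate vectors of the transmitters, and $(\|p_i\|^2)_i$. Their $6\times6$ determinant vanishes, so the measurements are dependent.

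## III. Connection to flattened frameworks

In this section we remove the square roots from (3). Write $p^1,\dots,p^d$ for the coordinate vectors of $p$, and put $x=p^1$. Linear spaces are taken over $\mathbb C$ from now on.

**Definition 4.** A **mixed graph** has edge set $E=F\sqcup P$, where $F$ is a multiset of arcs and $P$ is a set of undirected **links** forming a simple graph. Each link is given a reference orientation. For an edge $e$ from $i$ to $j$, put

$$a_e=\frac{p_e^T\dot p_e}{x_e^2},\qquad b_e=\frac{\dot\tau_e}{\tau_e},\qquad c_e=\begin{cases}\omega_j,&e\in F,\\ (\omega_i+\omega_j)/2,&e\in P.\end{cases}$$

The **flattened framework** on $E$ has rows

$$\rho_e=\theta_e(a_e-c_e)+(b_e-c_e). \tag{4}$$

Here $\theta_e=-x_e^2/\tau_e^2$ for $e\in P$, and the parameters $(\tau,p,(\theta_e)_{e\in F})$ are generic. In $h(E)$, both ends of a link count as heads.

For an arc $e=(i,j)$, let $\Pi_e=\operatorname{span}\{a_e-\omega_j,\ b_e-\omega_j\}$. Write $\Pi(F)=\sum_{e\in F}\Pi_e$, and let $\langle P\rangle$ be the span of the rows $\rho_e$, $e\in P$.

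Every form in $\Pi(F)$ vanishes when $a=b=c=\mathbf 1$. These values are attained by taking $\dot p^1=x$, $\dot p^k=0$ for $k\ge2$, $\dot\tau=\tau$ and $\omega=\mathbf 1$. The proof of Lemma 2 therefore gives

$$\dim\Pi(F)\le f(F)\qquad(F\ne\emptyset). \tag{5}$$

**Lemma 5.** *Let $d\ge2$, and suppose that $R(\sigma)$ has dependent rows at a generic $\sigma$. Then there are an arc set $F\subseteq\mathcal E$ and a set $P$ of links, both orientations of which lie in $\mathcal E\setminus F$, such that*

$$\dim\big(\Pi(F)+\langle P\rangle\big)<|F|+|P|. \tag{6}$$

*Proof.* Suppose that $e=(i,j)$ and its opposite both lie in $\mathcal E$. Put

$$\bar\omega=\tfrac12(\omega_i+\omega_j),\quad \delta=\tfrac12(\omega_j-\omega_i),\quad A=p_e^T\dot p_e-d_e^2\bar\omega,\quad B=\dot\tau_e-\tau_e\bar\omega .$$

The sum of their two rows is $2(A-d_e\tau_e\delta)$, and the difference is $2d_e(B-d_e\delta)$. We may therefore replace these rows by

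$$A-\tau_eB\qquad\text{and}\qquad B-d_e\delta. \tag{7}$$

Do this for every two-way pair, and regard each $d_e^2$ as a polynomial in $p$. Each square root $d_e$ now occurs in only one row, and it occurs there linearly.

For $d\ge2$, the polynomials $d_e^2$ of distinct vertex pairs are irreducible over $\mathbb Q$ and pairwise non-proportional. Hence the products of distinct square roots are linearly independent over $\mathbb Q(p,\tau)$; see also [9, Lemma 3]. Every minor is a combination of these products with polynomial coefficients. If a minor vanishes at $\sigma$, all its coefficients therefore vanish identically. So the rows remain dependent for all $(p,\tau)$ when the square roots $d_e$ are replaced by arbitrary numbers $\xi_e$ and the polynomials $d_e^2$ are kept.

For $k\ge2$, replace $p^k$ by $\varepsilon p^k$ and $\dot p^k$ by $\varepsilon^{-1}\dot p^k$, and let $\varepsilon\to0$. The forms $p_e^T\dot p_e$ are unchanged, $d_e^2$ tends to $x_e^2$, and dependence persists. The row of a one-way arc becomes

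$$x_e^2(a_e-\omega_j)+\xi_e\tau_e(b_e-\omega_j).$$

The rows (7) become $-\tau_e^2\rho_e$, where $e$ is regarded as a link, and $\tau_e(b_e-\bar\omega)-\xi_e\delta$.

Consider the family consisting of the plane $\Pi_e$ for each one-way arc, together with the line $\mathbb C\rho_e$ and the plane $\Sigma_e=\operatorname{span}\{b_e-\omega_i,\ b_e-\omega_j\}$ for each two-way pair. Since the $\xi_e$ are arbitrary, scaling and continuity show that this family has no linearly independent system of representatives. By Rado's theorem [19, Ch. 41], some $k$ of its members span a space of dimension less than $k$.

Whenever $\Sigma_e$ is one of these members, include $\mathbb C\rho_e$ as well. This preserves the inequality. Since $\Sigma_e+\mathbb C\rho_e=\Pi_{(i,j)}+\Pi_{(j,i)}$, the result has the form (6). ∎

## IV. Circuits of flattened frameworks

Throughout this section, $E=F\sqcup P$ is a *circuit*: its rows (4) are dependent, and those of every proper subset are independent. We will show that $|F|+2|P|>f(E)$.

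Let $L=\{(u_e)_{e\in E}:u\in\mathbb C^V\}$, and let $L^\circ$ be the set of its vectors with no zero entry. The rows depend only on differences along edges. We therefore regard the parameters as a generic point of $L^{d+1}\times\mathbb C^F$.

The vectors $a$, $b$ and $c$ range over subspaces

$$\mathcal A=\sum_{k=1}^d p^kL/x^2,\qquad \mathcal B=L/\tau,\qquad \mathcal C$$

of dimensions $r_d(E)$, $r_1(E)$ and $h(E)-s$. Here $s$ is the number of bipartite components of the graph $(V(P),P)$ that contain no head of an arc of $F$. The space $\mathcal C$ is rational.

Let $\sum_e\lambda_e\rho_e=0$ be the unique dependency with $\lambda_{e_0}=1$, for a fixed edge $e_0$. Put $\mu=\theta\lambda$ and $\kappa=\lambda+\mu$. The entries of $\lambda,\mu,\kappa$ are nonzero rational functions of the parameters over $\mathbb Q$. The dependency says that

$$\mu\perp\mathcal A,\qquad\lambda\perp\mathcal B,\qquad\kappa\perp\mathcal C. \tag{8}$$

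If $F_v$ denotes the arcs entering $v$ and $P_v$ the links at $v$, the last condition reads

$$\kappa(F_v)+\tfrac12\kappa(P_v)=0\qquad(v\in V). \tag{9}$$

### A. Infinitesimal variations

Let $W_0$ be the span of all rational vectors in $\mathbb C^E$ that vanish on $P$, are constant on each $F_v$, and are orthogonal to $\kappa$. Put $W=\mathcal C+W_0$. Then $W$ is rational and orthogonal to $\kappa$. The vectors of $\mathcal C$ that vanish on $P$ form a rational subspace, which lies in $W_0$. Hence $W_0$ is exactly the set of vectors of $W$ that vanish on $P$.

Define

$$\Phi=\{(a,b,c)\in\mathcal A\times\mathcal B\times W:\ \theta(a-c)+(b-c)=0\}.$$

The linear map defining $\Phi$ takes values in $\lambda^\perp$, and it already has rank $|E|-1$ on $\mathcal A\times\mathcal B\times\mathcal C$. Thus

$$\dim\Phi=r_d(E)+r_1(E)+\dim W-|E|+1. \tag{10}$$

**Lemma 6.** *If $(a,b,c)\in\Phi$, then $a_e=b_e=c_e$ for $e\in F$, and $\lambda(b-2c)\perp\mathcal B$.*

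*Proof.* Fix $c$ and variations $\dot p,\dot\tau$ that give $a,b$, and evaluate (4) on them while the parameters vary. Since $W$ is rational, $\sum_e\lambda_e\rho_e=0$ holds identically. At the original parameters every $\rho_e$ is zero, so $\sum_e\lambda_e\,\partial\rho_e=0$ for every directional derivative $\partial$.

Differentiation in $\theta_e$, $e\in F$, gives $a_e=c_e$, and hence $b_e=c_e$.

Next vary $\tau$ in the direction $\tau u$, where $u\in\mathcal B$. For $e\in F$ we get $\partial\rho_e=-u_eb_e=u_e(b_e-2c_e)$. For $e\in P$ we have $\partial\theta_e=-2u_e\theta_e$, and so

$$\partial\rho_e=-2u_e\theta_e(a_e-c_e)-u_eb_e=u_e(b_e-2c_e).$$

Therefore $\lambda(b-2c)\perp u$. ∎

**Lemma 7.** *Let $\Phi_0=\{c\in W_0\cap\mathcal B:\lambda c\perp\mathcal B\}$. Then $\dim\Phi\le|P|-s+\dim\Phi_0$.*

*Proof.* Project $\Phi$ to $\mathbb C^P\times\mathbb C^P$ by $(a,b,c)\mapsto(b|_P,c|_P)$. By Lemma 6, an element of the kernel has $a=b=c\in\Phi_0$. It remains to bound the dimension of the image $I$.

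Consider the nondegenerate alternating form

$$\Omega\big((b,c),(b',c')\big)=\sum_{e\in P}\lambda_e(c_eb'_e-c'_eb_e).$$

For two elements of $\Phi$, Lemma 6 gives $\lambda(b-2c)\perp b'$ and $\lambda(b'-2c')\perp b$. When these equations are subtracted, the terms in $F$ cancel. Hence $\Omega$ vanishes on $I$.

Let $Q$ be one of the $s$ components counted above. By (9), $\kappa(P_v)=0$ at each vertex of $Q$. Since $\kappa$ has no zero entry, $Q$ has minimum degree at least two. So it contains a cycle, of length at least three, with signed indicator vector $\gamma$. Put

$$u_Q=\big((\mathbf 1+\theta)\mathbf 1_Q,\ 0\big),\qquad u'_Q=\big(0,\ \gamma\tau/\lambda\big).$$

The vector $u_Q$ is $\Omega$-orthogonal to $I$, because $W|_P=\mathcal C|_P$ and $\kappa(P_v)=0$ on $Q$. So is $u'_Q$, because $\tau b\in L$ and $\gamma\perp L$. Moreover,

$$\Omega(u'_Q,u_Q)=\sum_e\gamma_e\tau_e(1+\theta_e)=-\sum_e\gamma_e\frac{x_e^2}{\tau_e}\ne0,$$

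since the terms of the last sum have poles along distinct hyperplanes and the parameters are generic.

Different components have disjoint supports, so these $2s$ vectors span a nondegenerate subspace. Its orthogonal complement is nondegenerate, has dimension $2|P|-2s$, and contains $I$. Since $\Omega$ vanishes on $I$, we obtain $\dim I\le|P|-s$. ∎

### B. Finite variations

We next integrate the directions in $\Phi_0$ to an algebraic family of broadcast times.

**Lemma 8.** *There is an irreducible locally closed variety $\Gamma\subseteq L^\circ$ through $\tau$, with $\dim\Gamma\ge\dim\Phi_0$, that has the following properties.*

(a) *For $y\in\Gamma$, we have $y_e=\tau_e$ on $P$, and $y_e/\tau_e$ has a common value $w_v(y)$ on each nonempty $F_v$.*

(b) *The vectors $\lambda$ and $\mu$ lie in the complex span $\Lambda_{\mathbb C}$ of the lattice $\Lambda=\{q\in\mathbb Z^E: y^q\text{ is constant on }\Gamma\}$.*

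*Proof.* Let $\lambda(y)$ be obtained from $\lambda$ by replacing $\tau$ with $y$ and keeping the other parameters. Let $q_1,\dots,q_k$ be a basis of the lattice $W_0^\perp\cap\mathbb Z^E$. Consider the rational map

$$\Psi(y)=\big(\lambda(y),y^{q_1},\dots,y^{q_k}\big)$$

on its domain in $L^\circ$. By genericity, $d\Psi$ has its maximal rank at $\tau$. The fiber through $\tau$ is therefore smooth there, of dimension $\dim\ker d\Psi_\tau$. Let $\Gamma$ be its irreducible component through $\tau$.

Let $c\in\Phi_0$ and differentiate in the direction $\tau c\in L$. The monomials have derivative zero because $c\in W_0$. So does $\theta$, because $c$ vanishes on $P$. By (8), the derivative $\lambda'$ of $\lambda$ satisfies

$$\theta\lambda'\perp\mathcal A,\qquad \lambda'-\lambda c\perp\mathcal B,\qquad(\mathbf 1+\theta)\lambda'\perp\mathcal C.$$

Since $\lambda c\perp\mathcal B$, the vector $\lambda'$ is itself a dependency. It has $\lambda'_{e_0}=0$, so $\lambda'=0$. Thus $\tau\Phi_0\subseteq\ker d\Psi_\tau$, which gives the dimension bound.

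The space $W_0^\perp$ contains the unit vector of each link, and the difference of the unit vectors of any two arcs with a common head. This gives (a).

For (b), first note that $\kappa\in W_0^\perp\subseteq\Lambda_{\mathbb C}$. For $y\in\Gamma$ we have $\lambda/y=\lambda(y)/y\perp L$, so $\sum_e\lambda_e\,dy_e/y_e=0$ on $\Gamma$. Write $\lambda=\sum_i\zeta_iq^{(i)}$, where the $q^{(i)}$ are integer vectors and the $\zeta_i\in\mathbb C$ are linearly independent over $\mathbb Q$. Taking the residue along any prime divisor of a normal projective model of $\Gamma$ gives

$$\sum_i\zeta_i\operatorname{ord}\big(y^{q^{(i)}}\big)=0.$$

Hence each $y^{q^{(i)}}$ has no zeros or poles and is constant. So $\lambda\in\Lambda_{\mathbb C}$, and then $\mu=\kappa-\lambda\in\Lambda_{\mathbb C}$. ∎

A *branch* is a point $y(t)$ of $\Gamma$ with coordinates in the algebraically closed field of complex Puiseux series in $t$. Let $\nu_e\in\mathbb Q$ be the order of the nonzero series $y_e(t)$. The *levels* of the branch are the sets $E_\ell=\{e:\nu_e=\ell\}$, and $E_{>\ell}=\{e:\nu_e>\ell\}$.

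We will use the following source of branches. Suppose that $y_{e_1},\dots,y_{e_k}$ are algebraically independent on an irreducible subvariety $\Gamma'\subseteq\Gamma$. Then

$$\Gamma'\text{ has a branch with }\nu_{e_\ell}=\ell\quad(\ell=1,\dots,k). \tag{11}$$

To see this, extend these coordinates to a transcendence basis of $\mathbb C(\Gamma')$ and send its $\ell$th member to $t^\ell\exp(t^\ell)$. These series are algebraically independent, because distinct monomials in them have different growth as $t\to+\infty$. The resulting field embedding extends to $\mathbb C(\Gamma')$, since the Puiseux field is algebraically closed.

The next lemma transfers a degeneration of the broadcast times to the positions.

**Lemma 9.** *Every branch has the following properties.*

(a) *If $\ell>0$ and $C$ is the edge set of a connected component of $(V,E_{>0})$, then $\kappa(E_\ell\cap C)=0$.*

(b) *If $E^*$ is the highest nonempty level and $\kappa\mathbf 1_{E^*}\perp\mathcal C$, then $E^*=E$.*

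*Proof.* Define the rational spaces

$$L_\ell=\{u|_{E_\ell}:u\in L,\ u=0\text{ on }E_{>\ell}\},\qquad M=\bigoplus_\ell L_\ell\subseteq\mathbb C^E .$$

The $L_\ell$ are the successive quotients of a filtration of $L$, so $\dim M=\dim L$. Let $M^\circ$ be the set of vectors of $M$ with no zero entry. Let $\chi$ be the monomial map whose exponents form a basis of $\Lambda$.

**Step 1**: *The sets $\chi(L^\circ)$ and $\chi(M^\circ)$ have the same Zariski closure $Y$.*

The coefficient of $t^\ell$ in $y(t)$ lies in $L$ and vanishes on $E_{>\ell}$. So the vector $y^0$ of leading coefficients lies in $M^\circ$. For $q\in\Lambda$ we have $y(t)^q=\tau^q$, and hence $q\perp\nu$ and $(y^0)^q=\tau^q$. The closure of $\chi(M^\circ)$ is defined over $\mathbb Q$ and contains $\chi(\tau)$. Since $\tau$ is generic, it contains $\chi(L^\circ)$.

Conversely, let $z\in M^\circ$. For each level, choose $u^{(\ell)}\in L$ that equals $z$ on $E_\ell$ and vanishes on $E_{>\ell}$. Then $u(\varepsilon)=\sum_\ell\varepsilon^\ell u^{(\ell)}\in L$ has entries $\varepsilon^{\nu_e}(z_e+o(1))$ as $\varepsilon\downarrow0$. Since $\nu\perp\Lambda$, we get $\chi(u(\varepsilon))\to\chi(z)$.

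**Step 2**: *The dependency can be transferred to $M$.*

By generic smoothness, some smooth point of $Y$ has preimages in both $M^\circ$ and $L^\circ$ at which $\chi$ is a submersion onto $Y$. The two source spaces have equal dimension. The local normal form of a submersion therefore gives a biholomorphism $\psi$ from an open subset of $M^\circ$ onto an open subset of $L^\circ$, with $\chi\circ\psi=\chi$.

Choose a generic point $(\tau^*,x^*,p^{2*},\dots,p^{d*},(\theta^*_e)_{e\in F})$ of $M^{d+1}\times\mathbb C^F$, with $\tau^*$ and $x^*$ in the domain of $\psi$, such that

$$\big(\psi(\tau^*),\ \psi(x^*),\ d\psi_{x^*}p^{2*},\dots,d\psi_{x^*}p^{d*},\ (\theta^*_e)_{e\in F}\big) \tag{12}$$

is generic in $L^{d+1}\times\mathbb C^F$. Almost every choice has this property. Let $\lambda^*,\mu^*,\kappa^*$ be the values of $\lambda,\mu,\kappa$ at (12). They have no zero entries. Since $\Lambda_{\mathbb C}$ is rational, Lemma 8(b) gives $\lambda^*,\mu^*\in\Lambda_{\mathbb C}$.

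For $\gamma\in\mathbb C^E$, consider the locally defined function $\phi_\gamma(y)=\sum_e\gamma_e\log y_e$. On a linear space, its differential and Hessian at $y$ are

$$u\mapsto\sum_e\frac{\gamma_eu_e}{y_e},\qquad(u,u')\mapsto-\sum_e\frac{\gamma_eu_eu'_e}{y_e^2}.$$

Thus $\lambda\perp\mathcal B$ says that $\tau$ is a critical point of $\phi_\lambda$ on $L$. Likewise, $\mu\perp\mathcal A$ says that $x$ is a critical point of $\phi_\mu$ on $L$, and that $p^2,\dots,p^d$ lie in the kernel of its Hessian there.

For $\gamma\in\Lambda_{\mathbb C}$, the function $\phi_\gamma\circ\psi-\phi_\gamma$ is locally constant. Critical points, and Hessians at critical points, are preserved by changes of coordinates. Applying this to (8) at the parameters (12), and writing $p^{1*}=x^*$, we obtain

$$\lambda^*\perp M/\tau^*,\qquad\mu^*\perp p^{k*}M/(x^*)^2\quad(k=1,\dots,d). \tag{13}$$

By Lemma 8(a), the unit vector of each link lies in $\Lambda$, so $\psi$ preserves the coordinates in $P$. Hence $\mu^*=\theta^*\lambda^*$, where $\theta^*_e=-(x^*_e/\tau^*_e)^2$ for $e\in P$.

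**Step 3**: *The two conclusions follow.*

In (a), multiplication by $\mathbf 1_{E_\ell\cap C}$ maps $M$ into itself. Indeed, we may set the vertex values that define an element of $L_\ell$ to zero outside the component. So $\mathbf 1_{E_\ell\cap C}$ lies in both $M/\tau^*$ and $M/x^*$, and (13) gives $\kappa^*(E_\ell\cap C)=0$. This is an identity over $\mathbb Q$ at the generic point (12), so it also holds for $\kappa$.

In (b), the hypothesis passes to $\kappa^*$ by genericity. The summand of $M$ on $E^*$ is $L|_{E^*}$, which is the space of difference vectors of the subgraph $E^*$. The starred parameters restrict to generic parameters for this subgraph. By (13) and the hypothesis, $\lambda^*|_{E^*}$ satisfies all three conditions (8) for $E^*$. So $E^*$ is dependent. Since $E$ is a circuit, $E^*=E$. ∎

**Lemma 10.** $\dim\Gamma\le\dim W-\dim\mathcal C+1$.

*Proof.* Let $J=\{v:\kappa(F_v)\ne0\}$, and let $k$ be the transcendence degree over $\mathbb C$ of the functions $w_v$, $v\in J$, on $\Gamma$.

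We first show that $\dim\Gamma\le k+1$. Otherwise, by the fiber dimension theorem, the set $\{y\in\Gamma:w_v(y)=1\text{ for all }v\in J\}$ has a component of dimension at least two. By (11), this component has a branch with at least two nonempty levels.

If $v\in J$, then $F_v\cup P_v$ lies in level zero. If $v\notin J$, then each of $F_v$ and $P_v$ lies in a single level, and both have $\kappa$-sum zero by (9). So (9) remains true when $\kappa$ is restricted to any level. This contradicts Lemma 9(b).

We next show that $k\le\dim W-\dim\mathcal C$. Choose $v_1,\dots,v_k\in J$ such that $w_{v_1},\dots,w_{v_k}$ are algebraically independent. By (11), there is a branch with $F_{v_\ell}\subseteq E_\ell$ for $\ell=1,\dots,k$. By Lemmas 8(a) and 9(a), the vectors $\mathbf 1_{E_1},\dots,\mathbf 1_{E_k}$ lie in $W_0$. It suffices to prove that they are independent modulo $\mathcal C$.

Suppose that a nontrivial combination $c=\sum_{\ell=1}^k\gamma_\ell\mathbf 1_{E_\ell}$ lies in $\mathcal C$, and let it arise from $\omega\in\mathbb C^V$. Put $g_v=\omega_v\kappa(F_v)$. Then $g\ne0$, because $g_{v_\ell}=\gamma_\ell\kappa(F_{v_\ell})$.

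On a component of $(V,E_{>0})$ with edge set $C$, Lemma 9(a) gives

$$\sum_vg_v=\sum_{\ell=1}^k\gamma_\ell\,\kappa(E_\ell\cap C)=0.$$

On a component of $(V,P)$ with edge set $Q$, equation (9) and $c|_P=0$ give

$$\sum_vg_v=-\tfrac12\sum_v\omega_v\kappa(P_v)=-\sum_{e\in Q}\kappa_ec_e=0.$$

Isolated vertices count as components in both statements. These conditions on $g$ are linear with rational coefficients, so some nonzero rational vector $g'$ satisfies them too.

The form $u\mapsto\sum_vg'_vu_v$ is then a linear combination of the differences $u_e$ with $e\in P$. It is also a linear combination of those with $e\in E_{>0}$. The two combinations agree on $L$, and hence on the branch. The first equals the constant $\sum_vg'_v\tau_v$, which is nonzero by genericity. The second contains only positive powers of $t$. This is a contradiction. ∎

**Theorem 11.** *Every circuit $E=F\sqcup P$ of a flattened framework satisfies $|F|+2|P|\ge f(E)+1$.*

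*Proof.* Lemmas 7, 8 and 10, together with $\dim\mathcal C=h(E)-s$, give

$$\dim\Phi\le|P|+\dim W-h(E)+1.$$

Comparing this with (10) yields $r_d(E)+r_1(E)+h(E)\le|E|+|P|$. ∎

## V. Characterization of joint rigidity

We can now return to the original matrix.

**Theorem 12 (Main result).** *Under Assumption 1, let $d\ge2$, let $\mathcal D=(V,\mathcal E)$ be a directed graph, and let $\sigma$ be generic.*

(a) *The rows of $R(\sigma)$ are independent if and only if (1) holds.*

(b) *We have*

$$\operatorname{rank}R(\sigma)=\min\Big\{|F_0|+\sum_{i=1}^kf(F_i)\Big\},$$

*where the minimum is over partitions $\mathcal E=F_0\sqcup F_1\sqcup\dots\sqcup F_k$ with $k\ge0$ and $F_1,\dots,F_k$ nonempty.*

(c) *For $n\ge d+1$, the framework $(\mathcal D,\sigma)$ is infinitesimally joint rigid if and only if $\mathcal D$ has a subgraph with $N$ arcs that satisfies (1).*

*Proof.* (Necessity in (a)) This is Lemma 2.

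(Sufficiency in (a)) Suppose that (1) holds and that the rows are dependent. Among the pairs $(F,P)$ with the properties in Lemma 5, choose one with $|P|$ smallest.

If the rows of $P$ are independent modulo $\Pi(F)$, then $\dim\Pi(F)<|F|$. The flattened framework on $F$ then contains a circuit $F'$ without links. Theorem 11 gives $|F'|>f(F')$, contrary to (1).

So some nonempty $P'\subseteq P$ is minimally dependent modulo $\Pi(F)$. In particular,

$$\dim\big(\Pi(F)+\langle P'\rangle\big)=\dim\Pi(F)+|P'|-1. \tag{14}$$

Take two copies of each arc of $F$, with independent parameters $\theta_e$. Their rows span $\Pi(F)$. Hence there is a circuit $F'\sqcup P'$ in which $F'$ consists of some of these copies.

Let $F''$ be the set of the $2|P'|$ arcs obtained by orienting the links of $P'$ in both directions. By (5) and Theorem 11,

$$\dim\Pi(F'\cup F'')\le f(F'\sqcup P')\le|F'|+2|P'|-1.$$

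The rows of $F'$ are independent and lie in both $\Pi(F)$ and $\Pi(F'\cup F'')$. Therefore

$$\dim\Pi(F\cup F'')\le\dim\Pi(F)+2|P'|-1.$$

By (14), the subspace $\Pi(F)+\langle P'\rangle$ has codimension at most $|P'|$ in $\Pi(F\cup F'')$.

Now replace $(F,P)$ by $(F\cup F'',P\setminus P')$. The left side of (6) increases by at most $|P'|$, and the right side increases by exactly $|P'|$. So (6) still holds, contradicting the choice of $P$.

Part (a) applies to every subgraph, which gives (c). It also shows that the row matroid is the matroid induced by $f$. The function $f$ is integer-valued, monotone, submodular and nonnegative on nonempty sets. For every such function, the rank of the induced matroid is the minimum displayed in (b), by a theorem of Edmonds; see [13, Theorem 2.7]. ∎

We call $\mathcal D$ *generically joint rigid* when the equivalent conditions in (c) hold. The next example shows how the count detects the dependence on orientation observed in [8].

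**Example 13.** Let $d=2$. Take the complete directed graph on $\{1,2,3,4\}$ and delete one arc. The remaining 11 arcs satisfy (1). Indeed, if $F$ covers all six vertex pairs, then $|F|\le\min\{11,3h(F)\}\le7+h(F)$. Otherwise $|F|-r_2(F)$ is the number of two-way pairs in $F$, which is at most $2h(F)-3$ when it is nonzero.

Condition (1) is preserved when a new vertex is joined to four distinct vertices by four arcs, at least one of which enters it. This is because $k\ge1$ of these arcs raise the right side by at least $\min\{k,2\}+1$, and by one more if $k=4$.

Add first the arcs $(1,5),(5,2),(5,3),(5,4)$ and then the arcs $(2,6),(3,6),(4,6),(6,5)$. The result has $19=4n-5$ arcs and is generically joint rigid. Now reverse $(1,5)$. Every node still receives a signal, but the 15 arcs on $\{1,\dots,5\}$ have rank at most $7+5+4-2=14$. The new graph is not generically joint rigid.

The count also has a decomposition form. We use Edmonds' matroid partition theorem [19, Ch. 42]. It states that a set can be partitioned into independent sets of given matroids if and only if the size of every subset is at most the sum of its ranks in those matroids. Given independence oracles, this can be decided in polynomial time.

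**Corollary 14.** *Under Assumption 1, let $d\ge2$, $n\ge d+1$ and $|\mathcal E|=N$. Then $\mathcal D$ is generically joint rigid if and only if, for every vertex $v$, its arcs can be partitioned into*

1. *a spanning graph that is minimally distance rigid in $\mathbb R^d$,*
2. *a spanning tree, and*
3. *one arc entering each vertex other than $v$.*

*Orientations are ignored in the first two parts.*

*Proof.* Let $h_v(F)$ count the heads of $F$ other than $v$. This is the rank function of a partition matroid, and $\min_vh_v(F)=h(F)-1$ for nonempty $F$. Hence (1) is equivalent to

$$|F|\le r_d(F)+r_1(F)+h_v(F)\qquad\text{for all }v\text{ and }F. \tag{15}$$

Apply the partition theorem for each $v$. The three parts have sizes at most $dn-\binom{d+1}2$, $n-1$ and $n-1$. These numbers add up to $N$, so all three are attained. ∎

## VI. Joint position and clock estimation

### A. Local uniqueness

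The measurements (2) are preserved by isometries of $p$, common shifts of $\tau$, and positive scalings of $\sigma$. We say that $\sigma$ is *locally determined* if every sufficiently close configuration with the same measurements is obtained from it by these transformations.

**Corollary 15.** *Under Assumption 1, let $d\ge2$ and $n\ge d+1$. A generic configuration is locally determined if and only if $\mathcal D$ has a subgraph with $N$ arcs that satisfies (1). For $d=2$ and $d=3$, this can be decided in deterministic polynomial time, and such a subgraph can be found when it exists.*

*Proof.* We follow the argument of [1]. By Theorem 12, the rank of $R$ is the same at all generic configurations. These are dense, so this rank is maximal. The configurations with the same measurements as $\sigma$ therefore form, near $\sigma$, a manifold of dimension $(d+2)n-\operatorname{rank}R(\sigma)$. The orbit of $\sigma$ under the transformations above has dimension $\binom{d+1}2+2$. It fills a neighborhood of $\sigma$ in this manifold exactly when the rank is $N$.

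The rank $r_d$ is computable in deterministic polynomial time for $d=2$ [11] and for $d=3$ [5, Theorem 3.2]. By (15), independence of an arc set can then be tested by solving $n$ matroid partition problems. Adding arcs greedily produces a basis of the row matroid, and it remains to check whether this basis has $N$ arcs. ∎

### B. Choice of link directions

If each available link is to be used in only one direction, the designer must choose an orientation. The following result says when a suitable choice exists, and its proof constructs one.

**Corollary 16.** *Under Assumption 1, let $d\ge2$. A simple graph on $n\ge d+1$ vertices has a generically joint rigid orientation if and only if it contains three edge-disjoint spanning subgraphs: one that is generically distance rigid in $\mathbb R^d$, and two trees.*

*Proof.* (Necessity) Take $N$ arcs satisfying (1). Every nonempty connected subset $F$ of them has $h(F)-1\le r_1(F)$, and so $|F|\le r_d(F)+2r_1(F)$. Summing over components extends this inequality to all subsets. The partition theorem and the size count in Corollary 14 give the three subgraphs.

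(Sufficiency) Let $S_0$ be a minimally distance rigid spanning subgraph and let $S_1,S_2$ be spanning trees, all edge-disjoint. Root $S_2$, and order the vertices so that parents precede their children. Direct $S_2$ from parents to children, and direct every other edge toward its earlier end.

For nonempty $F\subseteq S_0\cup S_1\cup S_2$,

$$|F\cap S_0|\le r_d(F),\qquad|F\cap S_1|\le|V(F)|-1,\qquad|F\cap S_2|\le h(F).$$

Let $v$ be the earliest vertex of $V(F)$. No arc of $F\cap S_2$ enters $v$. If $v$ is a head of $F$, the third inequality is therefore strict. If it is not, then no edge of $F\cap S_1$ meets $v$, and the second inequality is strict. In both cases the sum of the three inequalities gives (1). Since the three subgraphs have $N$ edges in total, Theorem 12 applies. ∎

## VII. Conclusion

For one broadcast round and generic positions and broadcast times, joint rigidity of a directed network in any dimension $d\ge2$ is governed by the count (1). The count gives the rank of the joint rigidity matrix and a decomposition of the minimal rigid networks. It also gives polynomial-time tests in the plane and in space.

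These results concern exact timestamps and local uniqueness. It remains open to characterize the directed networks that determine positions and clocks globally. Schedules with several broadcasts per node, and anchors of which only the positions are known, also lie outside Theorem 12.
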